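\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{hyperref}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\LMO}{\mathrm{LMO}}

\begin{document}

\title{Projection-Free Algorithms for Convex Functions of Arbitrary Growth at the Solution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Projection-Free Algorithms for Functions of Arbitrary Growth}
\institute{}
\maketitle

\begin{abstract}
We show that projection-free convex minimization needs no smoothness away from the solution, provided that subgradients may be evaluated outside the feasible set. Let $f$ be a finite convex function and $Q$ a convex compact set of Euclidean diameter at most $D$. Suppose that, within distance $t$ of one solution $x^*$, $f$ exceeds its tangent plane at $x^*$ by at most $\omega(t)$. We give a method that reaches accuracy $\eps$ with
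\[
O\Big(1+\int_{\eps}^{\omega(2D)}\frac{D^2}{\omega^{-1}(h)^2}\,\frac{dh}{h}\Big)
\]
subgradient and linear minimization calls. For deterministic methods in high dimension we prove a lower bound on the number of linear minimizations, which matches this estimate under a regularity condition on $\omega$. For $(L_0,L_1)$-smooth objectives the estimate is $O(1+L_1^2D^2+(L_0+L_1\|\nabla f(x^*)\|)D^2/\eps)$, and it is attained by an adaptive version whose only parameters are $D$ and $\eps$. Exterior queries are essential for these growth classes: without them, a deterministic method needs at least of order $(D/\omega^{-1}(\eps))^4$ linear minimizations.
\end{abstract}

\section{Introduction}

The Frank--Wolfe method~\cite{fw,lp} accesses the feasible set only through a linear minimization oracle (LMO). This is often far cheaper than a projection, and the result is a combination of few oracle answers; see the survey~\cite{braun}. For an $L$-smooth convex objective on a set of diameter $D$, it needs $O(LD^2/\eps)$ LMO calls, and this order is optimal~\cite{jaggi,lan}.

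Weaker assumptions have been treated one class at a time. Optimal LMO counts for Lipschitz objectives were obtained in~\cite{moles,asgari}. For H\"older smooth objectives, the bound of~\cite{ucgs} was recently improved to the optimal one by Zhao~\cite{zhao}. The methods of~\cite{moles,asgari,zhao} evaluate the objective outside the feasible set, and they assume a global bound on the gradient or on its variation. This excludes the $(L_0,L_1)$-smooth functions of~\cite{zhang}, whose curvature may grow exponentially.

Vyguzov and Stonyakin~\cite{vs}, whose paper is our starting point, designed a Frank--Wolfe step size for that class. For general convex problems their estimate is $O((L_0+L_1\max_k\|\nabla f(x_k)\|)D^2/\eps)$. The constant in it can exceed its value $L_0+L_1\|\nabla f(x^*)\|$ at the solution by a factor $e^{L_1D}$. They also point out that the class is not closed under sums, so that logistic regression is not directly covered, and they ask how the parameters should be initialized when they are unknown. Behind these points lies one question: which property of the objective determines the cost of projection-free minimization?

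For subgradient methods with projections, such a property is known. The normalized subgradient method is governed by the growth of $f-f^*$ around a solution and by nothing else~\cite{nesterov,grimmer}. This has been used to treat many smoothness classes at once~\cite{dada,vankov}; see also~\cite{goujaud} for quadratic growth bounds. Two obstacles stand in the way of a projection-free analogue.

First, when the constraint is active, $f-f^*$ grows linearly even for smooth $f$, and that analysis gives only $O(1/\eps^2)$. To recover $O(1/\eps)$ one has to subtract the gradient at the solution, which is unknown. Second, methods such as~\cite{moles,asgari,zhao} produce a good infeasible point and a feasible point close to it. A growth bound at the solution does not say that the second point is good as well.

We overcome both obstacles, for finite convex objectives in the Euclidean setting. Our method sweeps through a range of scales twice. On the way down it estimates the gradient at the solution, and on the way up it removes the infeasibility. Theorem~\ref{th:main} bounds its cost by a sum over scales that depends only on the growth at the solution. For $(L_0,L_1)$-smooth functions this replaces the largest gradient along the trajectory by the gradient at the solution, and sums of such functions are covered too (Corollary~\ref{cor:l0l1}). An adaptive version needs only $D$ and $\eps$. It loses a constant factor for the H\"older and $(L_0,L_1)$ bounds, and at most a squared logarithm in general (Theorem~\ref{th:adapt}). For comparison, the parameter search in~\cite{zhao} costs a logarithmic factor in the H\"older case.

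We then show that the sum over scales is not an artifact of the analysis. A truncation of it is a lower bound for all deterministic methods in high dimension, however many subgradients they use (Theorem~\ref{th:lower}). The two bounds agree under a regularity condition on the growth (Corollary~\ref{cor:tight}); for extremely fast growth a gap remains. Finally, deterministic methods that never leave the feasible set cannot have such a guarantee (Proposition~\ref{prop:feasible}).

\section{Preliminaries}

We study the problem
\begin{equation}\label{problem}
f^*=\min_{x\in Q}f(x),
\end{equation}
where $f:\mathbb R^d\to\mathbb R$ is convex, $Q$ is convex and compact, $\operatorname{diam}Q\le D$, and a point $x_0\in Q$ is given. The norm is Euclidean, $B(x,r)$ is a closed ball, and $\Pi_B$ is the projection onto a ball $B$. A \emph{first-order call} at $y\in\mathbb R^d$ returns $f(y)$ and some $g\in\partial f(y)$. An \emph{LMO call} at $p$ returns some $\LMO(p)\in\arg\min_{s\in Q}\ip ps$. Constants in $O(\cdot)$ are absolute.

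By the optimality condition, for every solution $x^*$ there is $g^*\in\partial f(x^*)$ with
\begin{equation}\label{opt}
\ip{g^*}{s-x^*}\ge0\qquad\text{for all }s\in Q.
\end{equation}

\begin{definition}\label{def:growth}
A \emph{growth function} is a convex nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$ that is not identically zero. Problem~\eqref{problem} \emph{has growth $\omega$} if, for some solution $x^*$ and some $g^*\in\partial f(x^*)$ satisfying~\eqref{opt},
\begin{equation}\label{growth}
f(x^*+v)\le f^*+\ip{g^*}{v}+\omega(\|v\|)\qquad\text{for all }v\in\mathbb R^d.
\end{equation}
\end{definition}

Every problem~\eqref{problem} has some growth. Indeed, the maximum of $f(x^*+v)-f^*-\ip{g^*}v$ over $\|v\|\le t$ is either zero or a growth function of $t$. From now on $x^*$ and $g^*$ are as in Definition~\ref{def:growth}. They are not known to the methods.

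For $h>0$ let $\omega^{-1}(h)$ be the unique $t>0$ with $\omega(t)=h$. Convexity gives $\omega^{-1}(2h)\le2\omega^{-1}(h)$. For $\eps>0$ put
\begin{equation}\label{S}
\rho_j=\omega^{-1}(2^j\eps),\qquad J=\min\{j\ge0:\rho_j\ge2D\},\qquad
S(\eps)=\frac14+\sum_{j=0}^{J-1}\frac{D^2}{\rho_j^2}.
\end{equation}
Since $\rho_j\le\rho_{j+1}\le2\rho_j$, the quantity $S(\eps)$ is within constant factors of the expression in the abstract, where the integral is zero if $\eps\ge\omega(2D)$. For the same reason $S(\eps/2)\le5S(\eps)$. Table~\ref{tab} compares the resulting estimates with earlier ones.

\begin{table}[ht]
\centering
\caption{Order of the number of LMO calls for convex problems, without additive constants. Here $L_*=L_0+L_1\|\nabla f(x^*)\|$. The column ``Queries'' shows where $f$ is evaluated. The lower bounds concern deterministic methods in high dimension.}
\label{tab}
\medskip
{\scriptsize
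\begin{tabular}{|l|l|l|l|}
\hline
\textbf{Result} & \textbf{Objective} & \textbf{Queries} & \textbf{LMO calls}\\ \hline
Frank--Wolfe~\cite{lp} & $L$-smooth & $Q$ & $LD^2/\eps$\\ \hline
$(L_0,L_1)$-FW~\cite{vs} & $(L_0,L_1)$-smooth & $Q$ & $(L_0+L_1\max_k\|\nabla f(x_k)\|)D^2/\eps$\\ \hline
Zhao~\cite{zhao} & $(M,\nu)$-H\"older smooth & $\mathbb R^d$ & $D^2(M/\eps)^{2/(1+\nu)}$\\ \hline
Theorem~\ref{th:main} & any growth $\omega$ & $\mathbb R^d$ & $S(\eps)$\\ \hline
Corollary~\ref{cor:l0l1} & $(L_0,L_1)$-smooth & $\mathbb R^d$ & $L_1^2D^2+L_*D^2/\eps$\\ \hline
Corollary~\ref{cor:tight} & growth $\omega$ with~\eqref{regular} & $\mathbb R^d$ & at least $S(\eps)$\\ \hline
Proposition~\ref{prop:feasible} & any growth $\omega$ & $Q$ & at least $(D/\rho_0)^4$\\ \hline
\end{tabular}}
\end{table}

The next lemma takes the place of the usual descent inequality.

\begin{lemma}\label{lem:basic}
Let~\eqref{problem} have growth $\omega$, and let $g\in\partial f(y)$. Then
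\begin{equation}\label{basic}
\ip{g-g^*}{y-x^*-v}\ge-\omega(\|v\|)\qquad\text{for all }v\in\mathbb R^d.
\end{equation}
If $y\in Q$, then $\|g-g^*\|\le\omega(2D)/D$.
\end{lemma}

\begin{proof}
Two subgradient inequalities give
\[
f(x^*+v)\ge f(y)+\ip g{x^*+v-y}\ge f^*+\ip{g^*}{y-x^*}+\ip g{x^*+v-y}.
\]
Comparison with~\eqref{growth} yields~\eqref{basic}. If $y\in Q$, take $v$ of length $2D$ in the direction of $g-g^*$. Then $2D\|g-g^*\|\le\omega(2D)+D\|g-g^*\|$. \qed
\end{proof}

We measure the quality of a pair $x\in Q$, $y\in\mathbb R^d$ by
\[
E(x,y)=f(y)+\ip{g^*}{x-y}-f^*.
\]
This function is jointly convex, and $E(x,y)\ge\ip{g^*}{x-x^*}\ge0$ by~\eqref{opt}.

\section{The Two-Sweep Algorithm}

The building block is Algorithm~\ref{alg:stage}. It is a primal--dual subgradient method for the splitting $y=s+u$, $s\in Q$. For $u=0$, this way of separating the two oracles is due to Asgari and Neely~\cite{asgari} and is also used in~\cite{zhao}. We add the shift $u$, confine the multiplier to a ball around an estimate $\lambda$ of $g^*$, and apply one clipping weight to both updates. The only projections are onto two explicit balls.

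\begin{algorithm}[ht]
\caption{$\textsc{Stage}(\lambda,u,b,h)$}
\label{alg:stage}
\begin{algorithmic}[1]
\State \textbf{Input:} vectors $\lambda,u$, radius $0<b\le2D$, tolerance $h>0$
\State $G\gets32h/b$, \quad $n\gets\lceil(900D/b)^2\rceil$, \quad $Y\gets B(x_0,3D)$, \quad $P\gets B(\lambda,G)$
\State $y_1\gets x_0$, \quad $p_1\gets\lambda$
\For{$t=1,\dots,n$}
\State obtain $f(y_t)$, $g_t\in\partial f(y_t)$ and $s_t\gets\LMO(p_t)$
\State $\alpha_t\gets3G/\max\{3G,\|g_t-p_t\|\}$
\State $y_{t+1}\gets\Pi_Y\big(y_t-\frac{D}{G\sqrt n}\,\alpha_t(g_t-p_t)\big)$
\State $p_{t+1}\gets\Pi_P\big(p_t+\frac{G}{5D\sqrt n}\,\alpha_t(s_t+u-y_t)\big)$
\EndFor
\State \textbf{Output:} the averages $\bar s,\bar y,\bar p,\ell$ of $s_t$, $y_t$, $p_t$ and $f(y_t)+\ip{g_t}{\cdot-y_t}$, with weights proportional to $\alpha_t$
\end{algorithmic}
\end{algorithm}

For any input, $\bar s\in Q$ and $\ell$ is an affine minorant of $f$.

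\begin{lemma}[Stage Lemma]\label{lem:stage}
Let~\eqref{problem} have growth $\omega$, and suppose that
\begin{equation}\label{stagehyp}
\omega(b)\le h,\qquad\|\lambda-g^*\|\le16h/b,\qquad\|u\|\le b/2 .
\end{equation}
Then the output of Algorithm~\ref{alg:stage} satisfies
\begin{equation}\label{primal}
E(\bar s,\bar y)\le2h,\qquad\|\bar s+u-\bar y\|\le b/8 .
\end{equation}
If $u=0$, then also
\begin{equation}\label{dual}
\|\bar p-g^*\|\le2h/b,\qquad\min_{x\in Q}\ell(x)\ge f^*-h .
\end{equation}
\end{lemma}

\begin{proof}
By~\eqref{stagehyp} we have $B(g^*,G/2)\subseteq P$ and $\|p_t-g^*\|\le3G/2$. Also $B(x^*,b)\subseteq Y$ and $Q\subseteq Y$.

\emph{Step 1: the regret inequality.} We have $\|\alpha_t(g_t-p_t)\|\le3G$ and $\|\alpha_t(s_t+u-y_t)\|\le5D$. Expand $\|y_{t+1}-z\|^2$ and $\|p_{t+1}-p\|^2$, use that projections are nonexpansive, and sum over $t$. For all $z\in Y$ and $p\in P$ this gives
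\[
\sum_t\alpha_t\ip{g_t-p_t}{y_t-z}\le9GD\sqrt n,\qquad
\sum_t\alpha_t\ip{s_t+u-y_t}{p-p_t}\le5GD\sqrt n .
\]
By the choice of $n$, $14GD\sqrt n=448hD\sqrt n/b\le nh/2$. We add the two inequalities and use $\ip{p_t}{s_t}\le\ip{p_t}{x}$ for $x\in Q$. The result is
\begin{equation}\label{regret}
\sum_t\alpha_tR_t(x,z,p)\le nh/2\qquad(x\in Q,\ z\in Y,\ p\in P),
\end{equation}
where
\[
R_t(x,z,p)=\ip{g_t}{y_t-z}+\ip p{s_t+u-y_t}+\ip{p_t}{z-x-u}.
\]

\emph{Step 2: few steps are clipped.} We have
\begin{align*}
R_t(x^*,x^*+u,g^*)&=\ip{g_t-g^*}{y_t-x^*-u}+\ip{g^*}{s_t-x^*}\\
&\ge\tfrac b2\|g_t-g^*\|-h .
\end{align*}
The inequality follows from~\eqref{opt} and from~\eqref{basic}, with $v$ equal to $u$ plus a vector of length $b/2$ in the direction of $g_t-g^*$.

If $\alpha_t<1$, then $\|g_t-p_t\|>3G$, and hence $\|g_t-g^*\|\ge\|g_t-p_t\|/2$. In this case
\[
\alpha_t\,\tfrac b2\|g_t-g^*\|\ge\tfrac34Gb=24h .
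\]
So if $m$ steps have $\alpha_t<1$, then~\eqref{regret} gives $24hm-nh\le nh/2$, that is, $m\le n/16$. Therefore $\sum_t\alpha_t\ge n/2$. Writing $\operatorname{avg}$ for the weighted average, we obtain
\begin{equation}\label{avg}
\operatorname{avg}R_t(x,z,p)\le h\qquad(x\in Q,\ z\in Y,\ p\in P).
\end{equation}

\emph{Step 3: the primal estimates.} Let $e$ be a unit vector in the direction of $\bar s+u-\bar y$. By convexity and~\eqref{growth},
\[
\ip{g_t}{y_t-x^*-u}\ge f(y_t)-f(x^*+u)\ge f(y_t)-f^*-\ip{g^*}u-h .
\]
Consequently,
\[
R_t\big(x^*,x^*+u,g^*+\tfrac G2e\big)\ge E(s_t,y_t)-h+\tfrac G2\ip e{s_t+u-y_t}.
\]
Averaging and using~\eqref{avg}, we get $E(\bar s,\bar y)+\frac G2\|\bar s+u-\bar y\|\le2h$. Both terms are nonnegative and $G/2=16h/b$, which proves~\eqref{primal}.

\emph{Step 4: the dual estimates.} Let $u=0$ and $\|v\|\le b$. By~\eqref{basic} and~\eqref{opt},
\begin{align*}
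R_t(x^*,x^*+v,g^*)&=\ip{g_t-g^*}{y_t-x^*-v}+\ip{g^*}{s_t-x^*}+\ip{p_t-g^*}v\\
&\ge-h+\ip{p_t-g^*}v .
\end{align*}
Thus $\ip{\bar p-g^*}v\le2h$ for all such $v$, which is the first part of~\eqref{dual}. Finally, for $x\in Q$,
\[
f(y_t)+\ip{g_t}{x-y_t}=f^*+E(s_t,y_t)-R_t(x,x,g^*).
\]
Since $E\ge0$, averaging gives $\ell(x)\ge f^*-h$. \qed
\end{proof}

\subsection{Convergence for an arbitrary growth function}

Lemma~\ref{lem:stage} can be used in two ways. Estimate~\eqref{dual} improves $\lambda$ enough to pass to the next smaller tolerance, which gives a restart scheme for $g^*$. At the smallest tolerance $\eps$ we obtain a pair with $E\le2\eps$. However, $f(\bar s)$ may still be huge, because $f$ can be very steep near $\bar y$.

The shift $u$ repairs this. We cancel the residual $\bar s-\bar y$ by mixing in, with a small weight, a pair that has the opposite residual. A small weight tolerates a large error, so the correction can be computed at a coarser and cheaper scale. Residual correction with geometric weights also appears in the approximate Carath\'eodory problem for interior points~\cite{mirrokni}. Here the room for the correction comes from~\eqref{growth}, and $Q$ need not have an interior.

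\begin{algorithm}[ht]
\caption{Two-Sweep Algorithm}
\label{alg:sweep}
\begin{algorithmic}[1]
\State \textbf{Input:} $\eps>0$ and radii $0<b_0\le b_1\le\dots\le b_K=2D$
\State choose $\lambda_K\in\partial f(x_0)$
\For{$j=K,K-1,\dots,1$} \Comment{estimate $g^*$}
\State $\lambda_{j-1}\gets$ the output $\bar p$ of $\textsc{Stage}(\lambda_j,0,b_j,2^j\eps)$
\EndFor
\State $x^{-1}\gets x_0$, \quad $y^{-1}\gets x_0$
\For{$j=0,1,\dots,K$} \Comment{remove the residual}
\State $u_j\gets(4^j-1)(x^{j-1}-y^{j-1})$
\State $(\bar s_j,\bar y_j,\bar p_j,\ell_j)\gets\textsc{Stage}(\lambda_j,u_j,b_j,2^j\eps)$
\State $(x^j,y^j)\gets(1-4^{-j})(x^{j-1},y^{j-1})+4^{-j}(\bar s_j,\bar y_j)$
\EndFor
\State \textbf{Output:} $\hat x=x^K$ and $\Delta=f(\hat x)-\min_{x\in Q}\ell_0(x)$
\end{algorithmic}
\end{algorithm}

For any radii, $\hat x$ is a convex combination of LMO answers, and $f(\hat x)-f^*\le\Delta$. Computing $\Delta$ takes one call of each oracle. In total, each oracle is called $O(\sum_jD^2/b_j^2)$ times.

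\begin{theorem}\label{th:main}
Let~\eqref{problem} have growth $\omega$. If $\omega(b_j)\le2^j\eps$ for $j=0,\dots,K$, then Algorithm~\ref{alg:sweep} satisfies
\[
f(\hat x)-f^*\le\Delta\le6\eps .
\]
In particular, a point of $Q$ with error at most $\eps$ can be found with $O(S(\eps))$ first-order calls and $O(S(\eps))$ LMO calls.
\end{theorem}

\begin{proof}
Write $h_j=2^j\eps$.

\emph{First sweep.} We show by downward induction that $\|\lambda_j-g^*\|\le16h_j/b_j$. For $j=K$, Lemma~\ref{lem:basic} gives
\[
\|\lambda_K-g^*\|\le\omega(2D)/D\le2h_K/b_K .
\]
If the claim holds for some $j\ge1$, then~\eqref{dual} and $b_{j-1}\le b_j$ give
\[
\|\lambda_{j-1}-g^*\|\le2h_j/b_j\le4h_{j-1}/b_{j-1}.
\]

\emph{Second sweep.} We show by upward induction that
\begin{equation}\label{residual}
\|u_j\|\le b_j/2,\qquad\|x^j-y^j\|\le4^{-j}b_j/8 .
\end{equation}
We have $u_0=0$. Suppose that $\|u_j\|\le b_j/2$, so that Lemma~\ref{lem:stage} applies to stage $j$. By the definition of $u_j$,
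\[
x^j-y^j=4^{-j}(u_j+\bar s_j-\bar y_j),
\]
and~\eqref{primal} gives the second inequality in~\eqref{residual}. For $j<K$ it follows that $\|u_{j+1}\|\le4^{j+1}\cdot4^{-j}b_j/8\le b_{j+1}/2$.

The function $E$ is convex and nonnegative, and the weight at $j=0$ is one. Hence
\[
E(x^K,y^K)\le\sum_{j=0}^K4^{-j}E(\bar s_j,\bar y_j)\le\sum_{j=0}^K4^{-j}\cdot2^{j+1}\eps\le4\eps .
\]

\emph{Passing to the feasible point.} Let $g\in\partial f(x^K)$. Since $x^K\in Q$, Lemma~\ref{lem:basic} gives $\|g-g^*\|\le2^K\eps/D$. By convexity and~\eqref{residual},
\begin{align*}
f(x^K)-f^*&\le f(y^K)+\ip g{x^K-y^K}-f^*\\
&=E(x^K,y^K)+\ip{g-g^*}{x^K-y^K}
\le4\eps+\frac{2^K\eps}{D}\cdot\frac{4^{-K}D}{4}\le5\eps .
\end{align*}
Since $u_0=0$, estimate~\eqref{dual} gives $\min_Q\ell_0\ge f^*-\eps$. Thus $\Delta\le6\eps$.

The choice $K=J$, $b_j=\min\{\rho_j,2D\}$ is admissible and has $\sum_jD^2/b_j^2=S(\eps)$. Applying it with $\eps/8$ in place of $\eps$, and using $S(\eps/8)\le125S(\eps)$, proves the last claim. \qed
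\end{proof}

For $\omega(t)=Mt^{1+\nu}$ with $\nu\in[0,1]$, the sum~\eqref{S} is geometric, and Theorem~\ref{th:main} gives $O(1+D^2(M/\eps)^{2/(1+\nu)})$. This is the rate of~\cite{zhao}, with the H\"older inequality now required at the single point $x^*$.

\subsection{$(L_0,L_1)$-smooth functions and their sums}

A $C^2$ function $f$ is \emph{$(L_0,L_1)$-smooth} if $\|\nabla^2f(x)\|\le L_0+L_1\|\nabla f(x)\|$ for all $x$~\cite{zhang}. We allow $L_0\ge0$ and $L_1>0$. Growth functions add, so averages of such functions need no separate treatment.

\begin{corollary}\label{cor:l0l1}
Let $f=\frac1m\sum_{i=1}^mf_i$ be convex, where each $f_i$ is $(L_0,L_1)$-smooth. Let $L_*>0$ satisfy $L_*\ge L_0+\frac{L_1}m\sum_i\|\nabla f_i(x^*)\|$. Then a point of $Q$ with error at most $\eps$ can be found with
\begin{equation}\label{l0l1rate}
O\Big(1+L_1^2D^2+\frac{L_*D^2}{\eps}\Big)
\end{equation}
calls of each oracle.
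\end{corollary}

\begin{proof}
Fix a unit vector $v$. The locally Lipschitz function $\psi(t)=L_0+L_1\|\nabla f_i(x^*+tv)\|$ satisfies $\psi'\le L_1\psi$ almost everywhere. Hence $\|\nabla^2f_i(x^*+tv)\|\le\psi(0)e^{L_1t}$ for $t\ge0$. Integrating twice and averaging over $i$, we find that the problem has growth
\begin{equation}\label{expgrowth}
\omega(t)=\frac{L_*}{L_1^2}\big(e^{L_1t}-L_1t-1\big);
\end{equation}
for $m=1$ this bound is known~\cite{vankov}. Put $r=\min\{1/L_1,\sqrt{\eps/(2L_*)}\}$. For $\theta>0$,
\[
\omega(\theta r)=L_*r^2\sum_{k\ge2}\frac{\theta^k(L_1r)^{k-2}}{k!}\le\frac\eps2\,e^\theta .
\]
Taking $\theta=(j+1)\ln2$, we obtain
\begin{equation}\label{linearradii}
\rho_j\ge(j+1)\,r\ln2\qquad(j\ge0).
\end{equation}
Therefore $S(\eps)=O(1+D^2/r^2)$, and Theorem~\ref{th:main} applies. \qed
\end{proof}

For $\eps\le L_*/L_1^2$, the last term of~\eqref{l0l1rate} dominates the second. The bound is then that of an $L_*$-smooth problem, however large the initial gap and the initial gradient are.

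Both parts of $L_*=L_0+L_1\|\nabla f(x^*)\|$ are necessary, as the simplex example of~\cite{jaggi,lan} shows. Take a regular simplex with $2k$ vertices, diameter $D$ and center $x^*$. Let $g^*$ be any vector orthogonal to its affine hull, and let
\[
f(x)=\tfrac{L_*}2\|x-x^*\|^2+\ip{g^*}x,\qquad L_*=L_0+L_1\|g^*\|,
\]
where the quadratic term is taken only in the coordinates along that affine hull. Then $\|\nabla f\|\ge\|g^*\|$ everywhere, so $f$ is $(L_0,L_1)$-smooth. Every convex combination of $k$ vertices has error at least $L_*D^2/(8k)$.

\begin{example}
Consider logistic regression, $f_i(x)=\ln(1+\exp(-\ip{a_i}x))$ with $\|a_i\|\le A$. Each $f_i$ is $(0,A)$-smooth and satisfies $\|\nabla f_i\|\le Af_i$. So we may take $L_*=A^2f^*$. Relative error $\delta\le1$, that is $\eps=\delta f^*$, then costs $O(1+A^2D^2/\delta)$ calls on any convex compact set. The classical bound $O(A^2D^2/(\delta f^*))$ is larger by the factor $1/f^*$, which can be exponential in $AD$ for separable data.
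\end{example}

\section{Adaptation Procedure for the Two-Sweep Algorithm}

Theorem~\ref{th:main} requires only that the radii be small enough, and $\Delta$ is a valid error bound for all radii. So one fixed profile of radii, rescaled by doubling, can serve every growth function. Put
\[
w_j=(j+1)\log_2^2(j+2),\qquad\text{so that}\qquad\sum_{j\ge0}1/w_j<\infty .
\]

\begin{algorithm}[ht]
\caption{Adaptive Two-Sweep Algorithm}
\label{alg:adapt}
\begin{algorithmic}[1]
\State \textbf{Input:} $x_0$, $D$, $\eps$
\For{$k=0,1,2,\dots$}
\State $b_j\gets\min\{2D,\,2^{-k}D\sqrt{w_j}\}$, up to the first index $K$ with $b_K=2D$
\State $(\hat x,\Delta)\gets$ the output of Algorithm~\ref{alg:sweep} with $\eps$ and these radii
\If{$\Delta\le6\eps$} \textbf{return} $\hat x$ \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:adapt}
Algorithm~\ref{alg:adapt} stops on every problem~\eqref{problem} and returns $\hat x\in Q$ with $f(\hat x)-f^*\le6\eps$. If the problem has growth $\omega$, then each oracle is called $O(W)$ times, where
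\[
W=1+\max_{0\le j<J}\frac{w_jD^2}{\rho_j^2}
\]
and an empty maximum is zero. Moreover:
\begin{enumerate}
\item[(i)] $W=O\big(S(\eps)\ln^2(2+S(\eps))\big)$ for every $\omega$;
\item[(ii)] $W=O(1+D^2/b^2)$ if $\rho_j\ge(j+1)b$ for all $j$.
\end{enumerate}
\end{theorem}

\begin{proof}
The error bound follows from the stopping rule. Round $k$ makes $O(1+4^k\sum_j1/w_j)=O(4^k)$ calls.

Suppose that $4^k\ge W$. For $j<J$ we then have $b_j\le\rho_j$, and for $j\ge J$ we have $b_j\le2D\le\rho_j$. Thus $\omega(b_j)\le2^j\eps$ for all $j$, and the round succeeds by Theorem~\ref{th:main}. Summing the costs up to the first such $k$ gives $O(W)$.

The terms $D^2/\rho_j^2$ of~\eqref{S} are nonincreasing, and they exceed $1/4$ for $j<J$. Hence $(j+1)D^2/\rho_j^2\le S(\eps)$ for $j<J$, and $J\le4S(\eps)$. This proves (i). Claim (ii) holds because $w_j/(j+1)^2$ is bounded. \qed
\end{proof}

\begin{corollary}
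Algorithm~\ref{alg:adapt}, run with $\eps/6$, attains the bound~\eqref{l0l1rate} without knowing $L_0$, $L_1$ or $L_*$. For growth $Mt^{1+\nu}$, $\nu\in[0,1]$, it attains $O(1+D^2(M/\eps)^{2/(1+\nu)})$ without knowing $M$ or $\nu$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{th:adapt}(ii), using~\eqref{linearradii} in the first case and $\rho_j\ge2^{j/2}\rho_0\ge(j+1)\rho_0/2$ in the second. \qed
\end{proof}

\section{Lower Bounds for the General Convex Case}

Fix $\omega$, $D$ and $\eps$. We consider deterministic methods that know these data and access $f$ and $Q$ only through the oracles. A method must return a point of $Q$ with error at most $\eps$ on every problem with growth $\omega$, in every dimension and for all valid oracle answers. Its number of first-order calls may be any finite number that does not depend on the dimension. Let $N(\eps)$ be the least number of LMO calls with which this is possible. Theorem~\ref{th:main} gives $N(\eps)=O(S(\eps))$.

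We combine a resisting oracle~\cite{ny} with the sparsity argument of~\cite{jaggi,lan}. Lower bounds that exploit the convex hull of the oracle answers were recently obtained for online learning in~\cite{aggarwal,sinha,weibel}, where the losses change between rounds. Here there is a single objective.

\subsection{A resisting linear minimization oracle}

Fix numbers $\beta_0,\dots,\beta_n>0$ with $\sum_j\beta_j^2\le D^2/2$, and integers $m_0,\dots,m_n\ge1$. Consider a method that makes fewer than $\sum_jm_j$ LMO calls. Call a unit vector \emph{fresh} if it is orthogonal to all vectors chosen earlier and to all queries made so far, including the current one. Fresh vectors exist when the dimension is large enough.

The adversary creates \emph{atoms} one at a time. The first $m_0$ atoms form group $0$, the next $m_1$ form group $1$, and so on. On opening group $j$ it chooses a fresh vector $e_j$. Each atom of group $j$ has the form
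\[
c_j+\tfrac D2w,\qquad c_j=\sum_{i\le j}\beta_ie_i,
\]
with its own fresh vector $w$. The first atom is $x_0$. At an LMO call $p$, the adversary creates one new atom and returns a minimizer of $\ip p\cdot$ among all atoms created so far.

When the method stops with output $\hat x$, the adversary chooses a fresh vector $e$ that is also orthogonal to $\hat x$. With $k$ the last group opened, it sets
\[
x^*=c_k+\tfrac D2e,\qquad Q=\operatorname{conv}(\text{atoms}\cup\{x^*\}).
\]
Let $P_j$ be the orthogonal projector onto the span of the vectors $w$ of group $j$.

\begin{lemma}\label{lem:adversary}
The set $Q$ has diameter at most $D$, and all LMO answers are valid for $Q$. If $\hat x\in Q$, then $\hat x$ is a convex combination of atoms. A convex combination $x$ of atoms with total weight $\mu_j$ on group $j$ satisfies
\begin{equation}\label{mass}
\ip{e_j}x=\beta_j\sum_{i\ge j}\mu_i,\qquad\|P_jx\|\ge\frac{D\mu_j}{2\sqrt{m_j}} .
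\end{equation}
Finally, for $j\le k$ and all $v$,
\begin{equation}\label{near}
\|P_j(x^*+v)\|-\ip{e_j}{x^*+v}\le\sqrt2\,\|v\|-\beta_j .
\end{equation}
\end{lemma}

\begin{proof}
The squared distance between two generators of $Q$ is at most $\sum_j\beta_j^2+D^2/2\le D^2$. Let $s$ be the atom created at a call $p$. All later atoms, and $x^*$, differ from $s$ by vectors orthogonal to $p$. So the answer minimizes $\ip p\cdot$ over $Q$.

The vector $e$ is orthogonal to $\hat x$ and to all atoms, but not to $x^*$. Hence $x^*$ has weight zero in any representation of $\hat x$. Relations~\eqref{mass} follow from orthonormality and the Cauchy--Schwarz inequality. Inequality~\eqref{near} holds because $P_jx^*=0$, $\ip{e_j}{x^*}=\beta_j$ and $P_je_j=0$. \qed
\end{proof}

\subsection{The sum over scales is necessary}

\begin{theorem}\label{th:lower}
For every growth function $\omega$ and every $n$ with $\sum_{j=0}^n\rho_j^2\le D^2/200$,
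\[
N(\eps)\ge\frac1{400}\sum_{j=0}^n\frac{D^2}{\rho_j^2}.
\]
\end{theorem}

\begin{proof}
Use the adversary with $\beta_j=\sqrt2\rho_j$ and $m_j=\lfloor D^2/(200\rho_j^2)\rfloor$. Then $m_j\ge D^2/(400\rho_j^2)$, so it suffices to defeat a method with fewer than $\sum_jm_j$ LMO calls. Define
\[
f(x)=\max\Big\{0,\ \max_{j\le k}\frac{2^j\eps}{\beta_j}\big(\|P_jx\|-\ip{e_j}x\big)\Big\}.
\]

\emph{Consistency.} A first-order query $y$, feasible or not, is answered with the function $\tilde f$ given by the same formula for the vectors chosen so far. We have $\tilde f\le f$ everywhere. All later vectors are orthogonal to $y$, so they leave the existing terms unchanged at $y$, and the new terms vanish there. Thus $\tilde f(y)=f(y)$ and $\partial\tilde f(y)\subseteq\partial f(y)$.

\emph{Growth.} Let $\|v\|=t$. By~\eqref{near}, the $j$th term at $x^*+v$ is at most $2^j\eps(t/\rho_j-1)$. This is nonpositive for $t\le\rho_j$. For $t\ge\rho_j$ it is at most $\omega(\rho_j)t/\rho_j\le\omega(t)$, by convexity of $\omega$. So $f(x^*)=0=f^*$, and the problem has growth $\omega$ with $g^*=0$.

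\emph{Error.} Suppose that $\hat x\in Q$ and $f(\hat x)\le\eps$. By Lemma~\ref{lem:adversary}, $\hat x$ is a convex combination of atoms, with group weights $\mu_j$. Since $D/(2\sqrt{m_j})\ge5\beta_j$, relations~\eqref{mass} give
\[
4\mu_j-\sum_{i>j}\mu_i\le2^{-j}\qquad(0\le j\le k).
\]
Downward induction on $j$ yields $\mu_j\le2^{-j}/3$. Hence $\sum_j\mu_j\le2/3$, which is impossible. \qed
\end{proof}

\begin{corollary}\label{cor:tight}
Let $\rho_0\le D/15$, and suppose that for some $\kappa\ge1$
\begin{equation}\label{regular}
\frac{\rho_i^2}{i+1}\le\kappa\,\frac{\rho_j^2}{j+1}\qquad\text{for all }0\le i\le j .
\end{equation}
Then $N(\eps)=\Theta(S(\eps))$, with constants that depend only on $\kappa$.
\end{corollary}

\begin{proof}
Let $a_j=D^2/\rho_j^2$, and let $n$ be the largest index allowed in Theorem~\ref{th:lower}. Then $n<J$. Maximality and $\rho_{n+1}\le2\rho_n$ give $a_n\le800(n+2)$. Put $H=(n+1)a_n$.

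By~\eqref{regular}, $a_j\ge H/(\kappa(j+1))$ for $j\le n$. Therefore
\[
\sum_{j\le n}a_j\ge\frac H\kappa\ln(n+2).
\]
For $j\ge n$, the same condition gives $a_j\le\kappa H/(j+1)$. Since $a_{J-1}>1/4$, it follows that $J\le4\kappa H$, and
\[
\sum_{n<j<J}a_j\le\kappa H\ln\frac{J}{n+1}\le\kappa H\ln\big(3200\kappa(n+2)\big).
\]
So $S(\eps)$ exceeds $\sum_{j\le n}a_j$ by at most a factor depending on $\kappa$. Theorems~\ref{th:main} and~\ref{th:lower} complete the proof. \qed
\end{proof}

Condition~\eqref{regular} holds with $\kappa=1$ for $\omega(t)=Mt^{1+\nu}$, $\nu\in[0,1]$. For the exponential growth~\eqref{expgrowth} with $\eps\le L_*/L_1^2$, we have $\rho_0\le\sqrt{2\eps/L_*}$. If moreover $\rho_0\le D/15$, Theorem~\ref{th:lower} with $n=0$ already matches~\eqref{l0l1rate}.

The first term of $S(\eps)$ does not always dominate. For $\omega(t)=e^{t^2}-1$ and $\eps=1$, the numbers $\rho_j^2=\ln(1+2^j)$ are of order $j+1$. Corollary~\ref{cor:tight} then gives $N(1)=\Theta(D^2\ln D)$ for large $D$. The hard instances have $g^*=0$, so the normalized subgradient method with projections solves them in $O(D^2)$ steps~\cite{nesterov,grimmer}. The natural guess $N(\eps)=O(D^2/\rho_0^2)$ is therefore false in general.

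\begin{remark}
The number of first-order calls cannot go below order $D^2/\rho_0^2$ either. This is the classical construction of~\cite{ny}, composed with $\omega$. Let $\rho_0\le D/4$, $Q=B(0,D/2)$, $k=\lfloor D^2/(16\rho_0^2)\rfloor$, and
\[
f(x)=\omega\Big(\max_{i\le k}\big(2\rho_0-\ip{e_i}x\big)_+\Big).
\]
Choose $e_i$ fresh at the $i$th first-order query, counting the output as the last query. The problem has growth $\omega$ at $x^*=2\rho_0\sum_ie_i\in Q$, and each of the first $k$ queries has value at least $\omega(2\rho_0)>\eps$.
\end{remark}

\subsection{Queries outside the feasible set are necessary}

Frank--Wolfe methods evaluate the objective only on $Q$. Under a growth bound alone, this restriction is expensive.

\begin{proposition}\label{prop:feasible}
Let $\rho_0\le D/4$. A method as above whose first-order queries always lie in $Q$ needs at least $D^4/(512\rho_0^4)$ LMO calls.
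\end{proposition}

\begin{proof}
Use $\lfloor D^2/(8\rho_0^2)\rfloor$ groups, each with $\beta_j=\beta=2\rho_0$ and $m_j=\lfloor D^2/(16\rho_0^2)\rfloor$. Then $\sum_jm_j\ge D^4/(512\rho_0^4)$. Define
\[
f(x)=\omega\Big(\tfrac1{\sqrt2}\max_{j\le k}\big(\beta+\|P_jx\|-\ip{e_j}x\big)_+\Big).
\]
This function is convex. By~\eqref{near}, $f(x^*)=0$ and the problem has growth $\omega$ with $g^*=0$.

Let $x$ be a convex combination of atoms, and let $j$ be its last group of positive weight. Since $D/(2\sqrt{m_j})\ge\beta$, relations~\eqref{mass} give $\|P_jx\|\ge\ip{e_j}x$. So the inner maximum is at least $\beta$, and $f(x)\ge\omega(\sqrt2\rho_0)>\eps$. Groups opened after $x$ is queried contribute exactly $\beta$ at $x$. Therefore, as in the proof of Theorem~\ref{th:lower}, answers at such points computed from the vectors chosen so far are valid for $f$.

If the method queries a point outside the convex hull of the current atoms, the adversary stops and treats that point as $\hat x$. By Lemma~\ref{lem:adversary} the point lies outside $Q$, which is forbidden. Otherwise the output is either infeasible or a convex combination of atoms, and in the latter case its error exceeds $\eps$. \qed
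\end{proof}

For example, if $f$ is only known to lie below a quadratic with curvature $L$ at the solution, then Algorithm~\ref{alg:adapt} needs $O(1+LD^2/\eps)$ calls. For small $\eps$, every deterministic method confined to $Q$ needs order $(LD^2/\eps)^2$ in the worst case.

\section{Conclusion}

For finite convex objectives whose subgradients are available outside the feasible set, the growth at one solution controls the cost of projection-free minimization. The cost is at most of order $S(\eps)$, and under condition~\eqref{regular} this is the exact order for deterministic methods in high dimension. One adaptive algorithm covers Lipschitz, H\"older smooth and $(L_0,L_1)$-smooth objectives, as well as sums of the latter. It has no smoothness parameters to initialize, and it ends with a certificate of accuracy.

The results are theoretical. We have not optimized the constants and report no experiments. Several questions remain open. When $\omega$ grows much faster than $e^{t^2}$, the truncated sum in Theorem~\ref{th:lower} can be far smaller than $S(\eps)$, and we do not know the exact complexity. We have not treated randomized methods. Finally, our method makes as many first-order calls as LMO calls. For functions that are $(L_0,L_1)$-smooth everywhere, it would be interesting to keep the bound~\eqref{l0l1rate} while making only an accelerated number of gradient calls, as in the unconstrained case~\cite{everest}.

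\end{document}
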